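# Weak Adaptive Submodularity and Active Diagnosis: A Short Proof of the Greedy Guarantee by Conditioning on the First Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the theorem of Yong, Gao and Ozay that, for an adaptive monotone and $\zeta$-weakly adaptive submodular reward, $\ell$ greedy actions earn a fraction $1-e^{-\ell/\zeta k}$ of the expected reward of any policy with $k$ actions. First, we prove it by one short induction that analyzes only the first greedy action and needs no auxiliary lemma. The argument gives the slightly larger fraction $1-\big(1-\frac{1}{1+\zeta(k-1)}\big)^\ell$. We then show that this is the exact worst case for all $\zeta$, $k$ and $\ell$. Finally, an example shows that the guarantee they deduce for group-based active diagnosis is false as stated.

## I. Introduction

A diagnostic system that can afford only a few tests must choose each one in light of the earlier readings. Optimal planning is rarely feasible, so one usually takes the test with the largest expected immediate benefit. The main theorem of Yong, Gao and Ozay [1, Theorem 1] justifies this rule whenever further observations can increase the benefit of a test by at most a factor $\zeta$. We give a simpler proof of that theorem.

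*Literature Review.* The underlying estimate, that a greedy step closes a fixed fraction of the gap to the optimum, goes back to Nemhauser, Wolsey and Fisher [2]. Golovin and Krause [3] extended it to policies by studying, for each $i$, a concatenated policy that takes $i$ greedy actions and then runs the competitor from scratch. Their proof rests on two lemmas. One says that running an arbitrary policy before the competitor cannot lower its value [3, Lemma A.8]. The other bounds the benefit of a whole policy started after an arbitrary history [3, Lemma A.9]. Averaging over the greedy histories of length $i$ then gives a recursion. The proof in [1] follows this plan, quoting the first lemma and adapting the second.

Smith and Thai [4] use the same recursion under a curvature condition. Fujii and Sakaue [5] give a compact version of the concatenation proof, in which the second lemma is replaced by the definition of their adaptive submodularity ratio. To recover the theorem of [1] from it, one must still bound that ratio. Esfandiari, Karbasi and Mirrokni [6] also use concatenation, for a threshold version of the greedy policy.

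We borrow a different device, induction on the root of a decision tree with a contracted reward. It was used by Gupta, Nagarajan and Singla [7] and by Bradac, Singla and Zuzic [8] to bound adaptivity gaps for independent outcomes. In the non-adaptive setting, our constant already follows from Chamon and Ribeiro [9, Theorem 1]. Our worst-case example follows the familiar pattern of geometrically decaying ties, as in Bian et al. [10].

*Contributions.* We show that concatenated policies and both lemmas can be dropped. Only the most elementary case of each lemma is needed, namely one fixed action in the first and the empty history in the second. Both cases come from a single observation about growing a tree. The remaining greedy actions need no analysis, because conditioning on the first outcome leaves a problem of the same kind. The complete proof is in Appendix A and uses no outside result.

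We also show that the resulting constant is optimal. Lastly, we give a counterexample to the application in [1, Theorem 2], which explains why that statement is not reproved here.

## II. Motivation: The First Greedy Action

Suppose the greedy policy starts with the action $v$. Give the competitor this action for free, which can only help it in expectation. Once the outcome of $v$ is known, both policies face a new problem in which the prior is the posterior and $v$ is already counted in the reward. The competitor still has $k$ actions, and the greedy policy has one fewer than before.

This suggests induction on the number of greedy actions. The new problem starts with a nonzero reward, so the induction hypothesis should keep track of the initial reward. It should also be linear in expected rewards, so that it can be averaged over the outcome of $v$. Inequality (3) below has both properties.

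## III. Weak Adaptive Submodularity

### A. Mathematical Preliminaries and Definitions

We work in the model of [1], [3]. Let $\mathcal V$ be a finite nonempty set of actions, and let $\mathbf X$ be a discrete hidden state with prior $\mathbb P$. Action $v$ has outcome $\mu(v,\mathbf X)$. A set of actions $S$ earns a reward $f(S,\mathbf X)\ge 0$ with finite mean. No independence between outcomes is assumed.

A *partial realization* $\psi$ is a set of action–outcome pairs, and $A(\psi)$ is the set of its actions. We also write $\psi$ for the event that $\mu(v,\mathbf X)=y$ for all $(v,y)\in\psi$. Only partial realizations of positive probability are considered.

**Definition 1** (Conditional Expected Marginal Benefit [3]). The benefit of $v$ given $\psi$ is
$$\Delta(v|\psi)\triangleq\mathbb E\big[f(A(\psi)\cup\{v\},\mathbf X)-f(A(\psi),\mathbf X)\,\big|\,\psi\big].\tag{1}$$

**Definition 2** (Adaptive Monotonicity [3]). The reward $f$ is *adaptive monotone* if $\Delta(v|\psi)\ge0$ for all $v$ and $\psi$.

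**Definition 3** ($\zeta$-Weak Adaptive Submodularity [1]). For $\zeta\ge1$, the reward $f$ is *$\zeta$-weakly adaptive submodular* if $\Delta(v|\psi')\le\zeta\Delta(v|\psi)$ whenever $\psi\subseteq\psi'$ and $v\notin A(\psi')$.

An action that has already been taken has benefit zero. Hence the two properties together say exactly that
$$0\le\Delta(v|\psi')\le\zeta\,\Delta(v|\psi)\qquad\text{for all }v\in\mathcal V\text{ and all }\psi\subseteq\psi'.\tag{2}$$

### B. Adaptive Greedy Policies

A deterministic *policy* is a decision tree, with actions at its internal nodes and outcomes on its edges. We label each node with the set $\psi$ of pairs on the path to it, so the node is reached exactly when the event $\psi$ occurs. Repeating an action reveals nothing and earns nothing. A policy that selects at most $k$ actions may therefore be taken to have depth at most $k$. A randomized policy is a tree drawn at random, independently of $\mathbf X$.

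We write $f_{avg}(\pi)$ for the expected reward of the set of actions selected by $\pi$. A policy is *greedy* if its action at each internal node $\psi$ maximizes $\Delta(\cdot|\psi)$, with ties broken arbitrarily.

### C. Performance Guarantees for Active Diagnosis

Active diagnosis asks for a policy that maximizes $f_{avg}$ within a budget of $k\ge1$ actions. Set
$$\kappa\triangleq1+\zeta(k-1),\qquad \rho\triangleq1-1/\kappa,$$
with the convention $0^0=1$. The following theorem is proved in Appendix A.

**Theorem 1.** *Let $f$ be adaptive monotone and $\zeta$-weakly adaptive submodular. Let $\pi^{greedy}_\ell$ be a greedy policy run for $\ell\ge0$ steps, and let $\pi_k^*$ be any policy that always selects at most $k$ actions. Either policy may be randomized. Then*
$$f_{avg}(\pi^{greedy}_\ell)\ \ge\ (1-\rho^\ell)\,f_{avg}(\pi_k^*)+\rho^\ell\,\mathbb E[f(\emptyset,\mathbf X)].\tag{3}$$
*In particular,*
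$$f_{avg}(\pi^{greedy}_\ell)\ \ge\ (1-e^{-\ell/\zeta k})\,f_{avg}(\pi_k^*),\tag{4}$$
*and (4) is strict for every $\ell\ge1$ unless $f$ vanishes identically on the support of the prior.*

**Remark 1.** The strict form of (4) is [1, Theorem 1]. The two exclusions are left implicit there, and both are necessary. The strict inequality would read $0>0$ if $f\equiv0$, or if $\ell=0$ and $f(\emptyset,\cdot)\equiv0$.

## IV. Examples

Both propositions in this section are proved in Appendix B.

### A. The Worst Case for the Greedy Policy

The short proof loses nothing in the constant.

**Proposition 1** (Tightness). *For all $\zeta\ge1$, $k\ge1$ and $\ell\ge1$, there is an instance satisfying (2) in which some greedy policy earns $1-\rho^\ell$ in $\ell$ steps, while a policy with $k$ actions earns $1$.*

### B. Group-Based Active Diagnosis

In group-based diagnosis [1, Section IV], the hidden state is a pair $(x,q)\in\mathcal X\times\mathcal Q$ of a system state and a mode. A system state is eliminated when it contradicts the observations under every mode. The reward is the prior mass of the eliminated system states.

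For the uniform prior, [1, Proposition 2] asserts that this reward is weakly adaptive submodular with $\zeta\le|\mathcal Q|$. Then [1, Theorem 2] gives a greedy ratio of at least $1-e^{-1/|\mathcal Q|}$ for $\ell=k$. Fujii and Sakaue [5] noted that the asserted bound on $\zeta$ can fail. The performance guarantee fails too.

**Proposition 2** (Failure for Groups). *For every even $n\ge4$, there is an instance with $n$ system states, two modes and the uniform prior in which every greedy policy earns less than $4/n$ in two steps, while another policy with two actions earns $1/2$.*

For $n\ge22$, the ratio is below $0.37$, whereas $1-e^{-1/2}>0.39$.

**Remark 2.** The error lies in the proof of [1, Lemma 2]. That proof adds up, over outcomes $y$, the masses of the sets of system states that survive $y$, as though these sets were disjoint. A state can survive different outcomes under different modes. Our example uses the general outcome maps allowed in [1, Theorem 2], and it does not decide the question for the particular sensor faults in the experiments of [1].

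## V. Conclusions and Future Directions

We derived the greedy guarantee under weak adaptive submodularity from an analysis of one action, and we determined its exact constant. For group-based diagnosis, it would be useful to identify the fault models under which the greedy policy retains a constant-factor guarantee.

## References

[1] S.Z. Yong, L. Gao, and N. Ozay. Weak adaptive submodularity and group-based active diagnosis with applications to state estimation with persistent sensor faults. arXiv:1701.06731, 2017.

[2] G.L. Nemhauser, L.A. Wolsey, and M.L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

[3] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

[4] J.D. Smith and M.T. Thai. Deterministic & adaptive non-submodular maximization via the primal curvature. arXiv:1702.07002, 2017.

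[5] K. Fujii and S. Sakaue. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. In *ICML*, 2019. arXiv:1904.10748.

[6] H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. arXiv:1911.03620, 2019.

[7] A. Gupta, V. Nagarajan, and S. Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *SODA*, 2017.

[8] D. Bradac, S. Singla, and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*, 2019.

[9] L.F.O. Chamon and A. Ribeiro. Approximate supermodularity bounds for experimental design. In *NIPS*, 2017. arXiv:1711.01501.

[10] A.A. Bian, J.M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. In *ICML*, 2017. arXiv:1703.02100.

## Appendix

### A. Proof for Weak Adaptive Submodularity (Theorem 1)

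*Proof of (3).* By averaging, we may assume that both policies are deterministic. Let $G$ and $O$ be the sets of actions selected by $\pi_\ell^{greedy}$ and $\pi_k^*$. Write $F(S)\triangleq\mathbb E[f(S,\mathbf X)]$, where $S$ may depend on $\mathbf X$. We use induction on $\ell$, for all priors and rewards at once. The case $\ell=0$ is an equality. For $\ell\ge1$, let $v$ be the first greedy action and let $\delta\triangleq\Delta(v|\emptyset)$.

By (1), extending a tree with an action $u$ at a leaf $\psi$ adds $\mathbb P[\psi]\,\Delta(u|\psi)$ to its expected reward. By (2) and the choice of $v$, we have $0\le\Delta(u|\psi)\le\zeta\delta$. Grow $\pi_k^*$ level by level. The root adds at most $\delta$. Each further level adds at most $\zeta\delta$, since its nodes are disjoint events. Taking $v$ at every leaf afterwards adds a non-negative amount. Hence
$$F(O)\le F(\emptyset)+\kappa\delta\qquad\text{and}\qquad F(O)\le F(O\cup\{v\}).\tag{5}$$

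Now fix an outcome $y$ of $v$, and put $\psi=\{(v,y)\}$. Under the prior $\mathbb P[\,\cdot\,|\psi]$ and the reward $f(\,\cdot\cup\{v\},\cdot\,)$, the benefit of $u$ given $\varphi$ is $\Delta(u|\psi\cup\varphi)$. So this new problem satisfies (2), and the remaining $\ell-1$ greedy steps are greedy for it. Apply the induction hypothesis to it, with the same tree $\pi_k^*$, and average over $y$. Then use (5):
$$\begin{aligned}
F(G)&\ge(1-\rho^{\ell-1})\,F(O\cup\{v\})+\rho^{\ell-1}\big(F(\emptyset)+\delta\big)\\
&\ge(1-\rho^{\ell-1})\,F(O)+\rho^{\ell-1}\big((1-\rho)F(O)+\rho F(\emptyset)\big)\\
&=(1-\rho^{\ell})\,F(O)+\rho^{\ell}F(\emptyset).\qquad\blacksquare
\end{aligned}$$

*Proof of (4) and its strictness.* Since $1\le\kappa\le\zeta k$, we have $0\le\rho<e^{-1/\zeta k}$. As $f\ge0$, (3) gives (4), strictly if $\ell\ge1$ and $f_{avg}(\pi_k^*)>0$.

If $\ell\ge1$ and $f_{avg}(\pi_k^*)=0$, strictness only requires a positive greedy reward. Unless $f$ vanishes on the support of the prior, some fixed set $S$ has $F(S)>0$. Applying (3) with budget $|\mathcal V|$ to the policy that selects $S$ shows that the greedy reward is positive. $\blacksquare$

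### B. Proofs for the Examples

*Proof of Proposition 1.* Take a single hidden state and actions $a_1,\dots,a_\ell,b_1,\dots,b_k$. Put $c_0=0$ and $c_j=1+\zeta(j-1)$ for $1\le j\le k$, so that $c_k=\kappa$. A set containing $i$ of the $a$'s and $j$ of the $b$'s receives the reward
$$1-\rho^i(1-c_j/\kappa)\ \ge0.$$
At such a set, the benefits of an unused $a$ and an unused $b$ are, respectively,
$$\frac{\rho^i}{\kappa}\Big(1-\frac{c_j}{\kappa}\Big)\qquad\text{and}\qquad\frac{\rho^i}{\kappa}\,(c_{j+1}-c_j).$$
Both are non-negative and non-increasing in $i$. The first is also non-increasing in $j$, and in the second $c_{j+1}-c_j\in\{1,\zeta\}$. Thus (2) holds.

When $j=0$, the two benefits are equal. So $a_1,\dots,a_\ell$ is a greedy sequence, and it earns $1-\rho^\ell$. The set $\{b_1,\dots,b_k\}$ earns $1$. $\blacksquare$

*Proof of Proposition 2.* Let $(x,q)$ be uniform on $\{1,\dots,n\}\times\{0,1\}$. There are four actions. Action $a$ returns $q$, action $b$ returns $(x+q)\bmod2$, and for $i=1,2$, action $d_i$ reports whether $x=i$. Taking $a$ and $b$ reveals the parity of $x$ and earns $1/2$.

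As long as neither $a$ nor $b$ has been taken, each has benefit zero, because every surviving system state can produce either outcome under a suitable mode. An unused $d_i$ has positive benefit unless $x$ is already known. A greedy policy therefore starts with $d_1$ or $d_2$, and takes the other one next unless it has identified $x$. Its final reward is $1-1/n$ if $x\in\{1,2\}$ and $2/n$ otherwise. Its expected reward is
$$\frac2n\Big(1-\frac1n\Big)+\Big(1-\frac2n\Big)\frac2n=\frac4n-\frac6{n^2}<\frac4n.\qquad\blacksquare$$
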